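# Sharp parameter conditions for relaxed iterative algorithms for a finite family of nonexpansive mappings without a common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Zong proved that relaxed cyclic and simultaneous algorithms converge strongly to the minimum-norm common fixed point of finitely many nonexpansive mappings in a Hilbert space. We study these algorithms in a uniformly smooth Banach space with modulus of smoothness $\rho$, assuming only that the mean of the mappings has a fixed point. Let the relaxation parameters $\alpha_n$ and the regularization parameters $t_n\to0$ vary little within each sweep, as monotone sequences do. We prove that the cyclic algorithm converges strongly to the canonical fixed point of the mean, which in a Hilbert space is the one of minimum norm, provided that $\sum\alpha_nt_n=\infty$ and $\rho(\alpha_n)=o(t_n)$ in an averaged sense. For two or more mappings in a Hilbert space or an $L^p$ space ($1<p<\infty$) of dimension at least two, these conditions are also necessary for convergence on all such problems. No other order of the mappings can weaken them. We give a corresponding characterization for balanced simultaneous algorithms and an application to the inconsistent multiple-set split feasibility problem.

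*Keywords:* Nonexpansive mappings, minimum-norm fixed point, cyclic iteration method, simultaneous iteration method, modulus of smoothness.

*2020 MSC:* 47H09, 47J26, 46B20, 90C25.

## 1. Introduction

A problem with several constraints is often described by nonexpansive self-mappings $T_1,\dots,T_N$ of a closed convex set $C$, one for each constraint. When the data are inexact, these mappings need not have a common fixed point. The usual substitute for $F=\bigcap_i\mathrm{Fix}(T_i)$ is
$$Z=\mathrm{Fix}\Big(\frac1N\sum_{i=1}^NT_i\Big).$$
In a strictly convex space, $Z=F$ whenever $F\ne\emptyset$ [6]. For projections in a Hilbert space, $Z$ is the set of least squares solutions. We ask when the minimum-norm point of $Z$ can be found by evaluating one mapping at a time.

For $F\neq\emptyset$ there is a large literature, which starts from Halpern's iteration [13] and its cyclic form due to Bauschke [3]. See, for example, [4, 17, 21]. In a Hilbert space, Tang and Zong [22] considered the relaxed cyclic algorithm
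$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big((1-t_n)T_{[n+1]}x_n\big),\tag{1.1}$$
where $[n]\in\{1,\dots,N\}$ is the residue of $n$, and the relaxed simultaneous algorithm
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\Big((1-t_n)\sum_{i=1}^N\lambda_i^{(n)}T_ix_n\Big).\tag{1.2}$$
They proved strong convergence to $P_F0$ when $F\ne\emptyset$, $t_n\to0$ and $\sum t_n=\infty$, under further hypotheses. For (1.1) these are $F=\mathrm{Fix}(T_N\cdots T_1)$, $\alpha_n\to1$ and regularity conditions on the parameters. For (1.2), $\alpha_n$ stays away from $0$ and $1$, and the weights vary slowly and stay away from $0$.

Less is known when $F=\emptyset$. Censor, Eggermont and Gordon [7] showed that strong underrelaxation leads Kaczmarz's method to a least squares solution, and De Pierro [11] conjectured the same for projections onto convex sets. Baillon, Combettes and Cominetti [2] obtained positive results for nonexpansive mappings under additional hypotheses. Cominetti, Roshchina and Williamson [9] disproved the conjecture.

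With vanishing regularization, the closest results known to us concern convex minimization. Amini and Yousefian [1] treated a cyclic subgradient method on a compact subset of a Euclidean space. Kassing, Weissmann and Döring [14] treated stochastic gradients in a Hilbert space. For steps of order $n^{-a}$ and regularization of order $n^{-b}$, both need $b<a$. They allow nonsmooth functions and random noise, respectively, which we do not consider.

We show that for nonexpansive mappings the threshold is governed by the modulus of smoothness $\rho$ of the space. Let $X$ be uniformly smooth with $\dim X\geq2$, and let $N\ge2$ and $t_n\to0$. We replace $P_C$ by a sunny nonexpansive retraction; none is needed if $0\in C$. The role of $P_Z0$ is taken by the canonical point of $Z$ defined in Lemma 2.4. Suppose that $\alpha_n(1-t_n)$ varies little within each sweep, in the sense of condition (B2) below, and consider the conditions
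$$\sum_{n=0}^\infty\alpha_nt_n=\infty,\qquad \lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{k=m}^n\alpha_k\rho(\alpha_k)}{1+\sum_{k=m}^n\alpha_kt_k}=0.\tag{1.3}$$
Our results for the cyclic algorithm are the following.

1. Under (1.3), the iterates converge strongly to the canonical point if $Z\neq\emptyset$, and they are unbounded if $Z=\emptyset$ (Theorem 3.6).
2. In every $L^p$ space with $1<p<\infty$ and every 2-uniformly smooth space, (1.3) is necessary for convergence on all problems with $Z\ne\emptyset$. It remains necessary for every other order of the mappings (Theorem 3.4).
3. In every uniformly smooth space, and for regular parameters, $\rho(\alpha_n)=o(t_n)$ is necessary and sufficient if convergence is also required to be uniform over a normalized class of problems (Theorem 3.7).

For $\alpha_n=(n+2)^{-a}$ and $t_n=(n+2)^{-b}$ with $a,b>0$, the exact range in $L^p$ is
$$a+b\le1,\qquad b<\min\{p,2\}\,a .$$
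In a Hilbert space it is $a+b\le1$, $b<2a$.

Our general convergence theorem contains Theorems 3.1, 3.4 and 3.5 of [22]. It does not contain Theorem 3.2 of [22]. By item 2, the regime $\alpha_n\to1$ of that theorem cannot extend to all inconsistent problems.

We compare the iterates with a solution shifted by the partial sums of a sweep. Mishchenko, Khaled and Richtárik [18] used this device for smooth, strongly convex finite sums in Euclidean space, where it gives a squared error quadratic in a constant step. Here we combine it with a cancellation that needs only smoothness of the norm, and with test mappings showing that the remaining error really occurs.

Section 2 collects the tools. Section 3 gives sufficient conditions and necessary conditions, and then treats the simultaneous and cyclic algorithms. Section 4 concerns the multiple-set split feasibility problem, and Section 5 concludes.

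## 2. Preliminaries

Throughout, $X$ is a real uniformly smooth Banach space with $\dim X\ge2$. Thus
$$\rho(\tau)=\sup\Big\{\tfrac12\big(\|e+\tau h\|+\|e-\tau h\|\big)-1:\ \|e\|=\|h\|=1\Big\}$$
satisfies $\rho(\tau)/\tau\to0$ as $\tau\to0$. The normalized duality mapping $J$ is single-valued and uniformly continuous on bounded sets. For $x\ne0$ we put $\varphi_x=Jx/\|x\|$. The space $\mathbb R^N$ has its Euclidean norm. The letters $M$ and $c$ denote positive constants, independent of the iteration index, which may change from line to line.

The function $\rho$ is convex, 1-Lipschitz and positive on $(0,\infty)$, and $\rho(0)=0$. There is an absolute constant $M_0$ such that
$$\rho(L\tau)\le M_0L^2\rho(\tau)\qquad(L\ge1,\ \tau\geq0).\tag{2.1}$$
In $L^p$ with $1<p<\infty$ one has $\rho(\tau)\le M\tau^{\min\{p,2\}}$. For these facts see [16, Section 1.e]. A space with $\rho(\tau)\le M\tau^2$ is called *2-uniformly smooth*. We also use that $r\mapsto r\psi(y/r)$ is nonincreasing on $(0,\infty)$ whenever $\psi$ is convex and $\psi(0)=0$.

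**Lemma 2.1.** *For every $\eta>0$ there is $M_\eta$ such that*
$$\|x+h\|\le\|x\|+\langle h,\varphi_x\rangle+M_\eta\,\rho(\|h\|)\qquad(\|x\|\ge\eta,\ h\in X).$$

*Proof.* We have
$$\|x+h\|+\|x-h\|-2\|x\|\le2\|x\|\rho(\|h\|/\|x\|)\le2\eta\rho(\|h\|/\eta).$$
Now use $\|x-h\|\ge\|x\|-\langle h,\varphi_x\rangle$ and (2.1). □

**Definition 2.2.** A *tangent pair* consists of $e,h\in X$ with $\|e\|=1$, $\|h\|\le1$ and $\langle h,\varphi_e\rangle=0$. For such a pair put
$$\rho_{e,h}(\tau)=\tfrac12\big(\|e+\tau h\|+\|e-\tau h\|\big)-1 .$$
We say that $X$ *attains its modulus* if $\rho\le M\rho_{e,h}$ on $[0,1]$ for some tangent pair and some $M$.

The function $\rho_{e,h}$ is even and convex, so it is nondecreasing on $[0,\infty)$.

**Lemma 2.3.**

(i) *Every 2-uniformly smooth space and every $L^p$ space with $1<p<\infty$ attains its modulus. In particular, Hilbert spaces do.*

(ii) *In every $X$, $\rho(\tau)\le\sup\rho_{e,h}(4\tau)$ for $0\le\tau\le\frac12$, where the supremum is over all tangent pairs.*

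*Proof.* (i) On a two-dimensional subspace choose a Euclidean norm $|\cdot|\le\|\cdot\|$, scaled so that $|e|=\|e\|=1$ for some $e$. Let $h$ be orthogonal to $e$ in this subspace, with $\|h\|=1$. Then $\|e+\tau h\|\ge(1+\tau^2|h|^2)^{1/2}$ for all real $\tau$. Hence $(e,h)$ is a tangent pair and $\rho_{e,h}(\tau)\ge c\tau^2$ on $[0,1]$. This settles the 2-uniformly smooth case, which includes $L^p$ for $p\ge2$. For $p<2$, disjointly supported unit vectors give $\rho_{e,h}(\tau)=(1+\tau^p)^{1/p}-1\geq c\tau^p$ on $[0,1]$.

(ii) Given unit vectors $e,g$, put $\theta=\langle g,\varphi_e\rangle$ and $h=(g-\theta e)/2$. Then $(e,h)$ is a tangent pair. With $\psi(y)=\|e+yh\|-1\geq0$ and $r_\pm=1\pm\tau\theta\ge\frac12$, we get
$$\|e\pm\tau g\|-r_\pm=r_\pm\psi(\pm2\tau/r_\pm)\le\tfrac12\psi(\pm4\tau).$$
Average over the two signs. □

Let $C\subset X$ be nonempty, closed and convex. We assume given a closed convex set $K\supset C\cup\{0\}$ and a nonexpansive retraction $R:K\to C$ such that
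$$\langle x-Rx,\,J(y-Rx)\rangle\le0\qquad(x\in K,\ y\in C).\tag{2.2}$$
This means that $R$ is sunny [5]. In a Hilbert space one takes $R=P_C$. If $0\in C$, one may take $K=C$ and $R=I$ in any space.

The next lemma is a standard consequence of Reich's theorem [19]; compare [20].

**Lemma 2.4.** *Let $S:C\to C$ be nonexpansive with $Z=\mathrm{Fix}(S)\neq\emptyset$. There is a unique $x^*\in Z$ with $\langle x^*,J(y-x^*)\rangle\ge0$ for all $y\in Z$. If $\{p_k\}\subset C$ is bounded and $p_k-Sp_k\to0$, then*
$$\liminf_{k\to\infty}\langle x^*,J(p_k-x^*)\rangle\ge0 .$$

*Proof.* The mapping $U=SR:K\to K$ is nonexpansive and $\mathrm{Fix}(U)=Z$. Reich's theorem states that, in a uniformly smooth space, the points $z_\tau=(1-\tau)Uz_\tau$ converge strongly to a fixed point $x^*$ of $U$ as $\tau\downarrow0$. Since $I-U$ is accretive and $(I-U)z_\tau=-\frac\tau{1-\tau}z_\tau$, we have $\liminf_k\langle z_\tau,J(p_k-z_\tau)\rangle\ge0$. Letting $\tau\downarrow0$ and using the uniform continuity of $J$ gives the last assertion. Constant sequences give the variational inequality. Adding this inequality for two solutions shows that they coincide. □

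We call $x^*$ the *canonical point* of $Z$. It depends only on the set $Z$, and in a Hilbert space it is $P_Z0$.

**Lemma 2.5** ([10])**.** *Let $S$ be a nonexpansive self-mapping of a bounded convex subset $D$ of a normed space. If $p_l\in D$ and $p_{j+1}=(1-\alpha_j)p_j+\alpha_jSp_j$ with $\alpha_j\in(0,1)$, then for $n>l$*
$$\|p_n-Sp_n\|\le\operatorname{diam}(D)\Big(\pi\sum_{j=l}^{n-1}\alpha_j(1-\alpha_j)\Big)^{-1/2}.$$

From now on $\{\alpha_n\},\{t_n\}\subset(0,1)$ and $t_n\to0$. We write
$$\gamma_n=\alpha_nt_n,\qquad\beta_n=\alpha_n(1-t_n),$$
so that $\alpha_n/2\le\beta_n\le\alpha_n$ for large $n$. The following notion resembles the noise condition of Kushner and Clark [15].

**Definition 2.6.** A nonnegative sequence $\{c_n\}$ is *negligible* if
$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{k=m}^nc_k}{1+\sum_{k=m}^n\gamma_k}=0 .$$

Summable sequences and sequences that are $o(\gamma_n)$ are negligible. Negligible sequences tend to zero. Negligibility is preserved by sums, constant multiples and passage to an eventually smaller sequence. Since $\gamma_n\le1$, it is also preserved by shifts of the index.

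**Lemma 2.7.** *Let $\sum\gamma_n=\infty$, let $\{c_n\}$ be negligible, and let $\eta,\delta>0$. Suppose that $V_n\ge0$, that $V_{n+1}\le V_n+o(1)$, and that*
$$V_{n+1}\le V_n-\delta\gamma_n+c_n$$
*for all large $n$ with $V_n>\eta$ and $V_{n+1}>\eta$. Then $\limsup V_n\le\eta$.*

*Proof.* Fix $\theta\in(0,\delta/2)$. If $l$ is large and $V_l,\dots,V_n$ all exceed $\eta$, then
$$V_n\le V_l+\theta-\frac\delta2\sum_{k=l}^{n-1}\gamma_k.$$
Hence $V_n\le\eta$ infinitely often. For a large $n$ with $V_n>\eta$, let $l-1$ be the last earlier index with $V_{l-1}\le\eta$. Then $V_l\le\eta+\theta$, and so $V_n\le\eta+2\theta$. □

## 3. Main results

Let $T_1,\dots,T_N:C\to C$ be nonexpansive. For a probability vector $\nu\in\mathbb R^N$ put $S(\nu)=\sum_i\nu_iT_i$. Fix a probability vector $w$ with positive entries, and put
$$T=S(w),\qquad Z=\mathrm{Fix}(T).$$
Let $\lambda^{(n)}$ be probability vectors, possibly with zero entries, and let $S_n=S(\lambda^{(n)})$. For $x_0\in C$ define
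$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n,\tag{3.1}$$
where
$$y_n=R\big((1-t_n)S_nx_n\big)\qquad\text{or}\qquad y_n=\sum_{i=1}^N\lambda_i^{(n)}R\big((1-t_n)T_ix_n\big).$$
In a Hilbert space these are the two simultaneous algorithms of [22]. Both reduce to (1.1) when $\lambda^{(n)}$ runs cyclically through the coordinate vectors. All results below apply to both forms.

We call $(\alpha_n,t_n,\lambda^{(n)})_{n\geq0}$ a *schedule* and $(C,R,T_1,\dots,T_N,x_0)$ a *problem*. A schedule is *admissible in $X$* if, for every problem in $X$ with $Z\ne\emptyset$, the iterates converge strongly to the canonical point $x^*$ of $Z$.

The recent use of each mapping is recorded by the probability vectors
$$\mu^{(0)}=w,\qquad\mu^{(n+1)}=(1-\alpha_n)\mu^{(n)}+\beta_n\lambda^{(n)}+\gamma_nw .$$
Their deviations $d_n=\mu^{(n)}-w$ satisfy
$$d_0=0,\qquad d_{n+1}=(1-\alpha_n)d_n+\beta_n(\lambda^{(n)}-w).\tag{3.2}$$

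### 3.1. Sufficient conditions and necessary conditions

**Theorem 3.1.** *Let $Z\neq\emptyset$, and assume the following.*

(i) *$\sum\gamma_n=\infty$ and $\limsup\alpha_n<1$.*

(ii) *Every cluster point $\nu$ of $\{\mu^{(n)}\}$ satisfies $\mathrm{Fix}(S(\nu))=Z$, and for every $L>0$,*
$$\lim_{m\to\infty}\sup\Big\{\|\mu^{(n)}-\mu^{(m)}\|:\ n\ge m,\ \sum_{k=m}^{n-1}\alpha_k\le L\Big\}=0 .$$
*This holds, in particular, if $\mu^{(n)}\to w$.*

(iii) *There are $s_n,\varepsilon_n\in X$ such that*
$$\beta_n(S_nx^*-x^*)=s_{n+1}-s_n+\varepsilon_n,$$
*where $s_n\to0$ and the sequences $\{\alpha_n\rho(\|s_n\|)\}$ and $\{\|\varepsilon_n\|\}$ are negligible.*

*Then the sequence (3.1) converges strongly to $x^*$.*

*Proof.* Choose $\kappa>0$ with $1-\alpha_n\ge\kappa$ for all $n$. Put
$$B=\max_i\|T_ix^*\|,\qquad u_n=x_n-x^*-s_n,\qquad g_n=y_n-(1-t_n)S_nx^* .$$
Then $\|x^*\|\le B$. By (3.1) and (iii),
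$$u_{n+1}+\gamma_nx^*=(1-\alpha_n)u_n-\alpha_ns_n+\alpha_ng_n+\varepsilon_n.\tag{3.3}$$

**Step 1.** We prove that
$$\|u_{n+1}\|\le\|u_n\|+2\|s_n\|+3Bt_n+\|\varepsilon_n\|\tag{3.4}$$
for all $n$. We also prove that, for every $\eta>0$, there is a negligible sequence $\{c_n\}$ such that
$$\|u_{n+1}+\gamma_nx^*\|\le(1-\gamma_n)\|u_n\|+c_n\quad\text{for all large $n$ with }\|u_n\|\ge\eta.\tag{3.5}$$

Let $S$ be $S_n$ or one of the $T_i$, and let $p=R((1-t_n)Sx_n)-Sx^*$. If $p\ne0$, then (2.2) gives $\|p\|\le\langle(1-t_n)Sx_n-Sx^*,\varphi_p\rangle$. Therefore
$$\|p\|+t_n\langle Sx^*,\varphi_p\rangle\le(1-t_n)\|x_n-x^*\|.\tag{3.6}$$
The vector $g_n$ is a convex combination of vectors of the form $p+t_nSx^*$. Hence $\|g_n\|\le\|x_n-x^*\|+2Bt_n$, and (3.4) follows from (3.3).

Now let $n$ be large and $\|u_n\|\ge\eta$, so that $\|x_n-x^*\|\ge\eta/2$. If $\|p\|\ge\eta/8$, then Lemma 2.1, (2.1) and (3.6) give
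$$\|p+t_nSx^*\|\le(1-t_n)\|x_n-x^*\|+M\rho(t_n).$$
If $\|p\|<\eta/8$, the same inequality holds, because its left side is at most $\eta/4$. Thus
$$\|g_n\|\le(1-t_n)\|u_n+s_n\|+M\rho(t_n).\tag{3.7}$$

Apply Lemma 2.1 at the points $(1-\alpha_n)u_n$ and $u_n$, whose norms are at least $\kappa\eta$. Since $\rho(\alpha_n\tau)\le\alpha_n\rho(\tau)$, we obtain
$$\begin{aligned}
\|(1-\alpha_n)u_n-\alpha_ns_n\|&\le(1-\alpha_n)\|u_n\|-\alpha_n\langle s_n,\varphi_{u_n}\rangle+M\alpha_n\rho(\|s_n\|),\\
\alpha_n\|u_n+s_n\|&\le\alpha_n\|u_n\|+\alpha_n\langle s_n,\varphi_{u_n}\rangle+M\alpha_n\rho(\|s_n\|).
\end{aligned}$$
The linear terms cancel when these inequalities are added. Together with (3.3) and (3.7), this proves (3.5) with
$$c_n=M\alpha_n\rho(\|s_n\|)+M\alpha_n\rho(t_n)+\gamma_n\|s_n\|+\|\varepsilon_n\|.$$
The two middle terms are $o(\gamma_n)$, so $\{c_n\}$ is negligible.

**Step 2.** The sequence $\{x_n\}$ is bounded. Indeed, for large $n$ with $\|u_n\|>B+1$, (3.5) gives $\|u_{n+1}\|\le\|u_n\|-\gamma_n+c_n$. By (3.4), Lemma 2.7 applies. Consequently,
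$$\|x_{n+1}-x_n\|\le M\alpha_n,\qquad\|y_n-S_nx_n\|\le Mt_n.\tag{3.8}$$

**Step 3.** If $\mu^{(n_k)}\to\nu$ and $S=S(\nu)$, then $x_{n_k}-Sx_{n_k}\to0$.

Fix $L\ge1$. For large $k$, choose $l=l_k$ with $L\le\sum_{j=l}^{n_k-1}\alpha_j\le L+1$. Then $l_k\to\infty$, and (ii) gives
$$\theta_k:=\max_{l\le j\le n_k}\big(\|\mu^{(j)}-\nu\|+t_j\big)\to0 .$$
By the definition of $\mu^{(j)}$,
$$\alpha_j(\lambda^{(j)}-\nu)=(\mu^{(j+1)}-\nu)-(\mu^{(j)}-\nu)+\alpha_j(\mu^{(j)}-\nu)+\gamma_j(\lambda^{(j)}-w).$$
Multiply the $i$th coordinate by $T_ix_j$, and sum over $i$ and $j$. Summation by parts and (3.8) yield
$$\Big\|\sum_{j=l}^{n-1}\alpha_j(y_j-Sx_j)\Big\|\le M(L+1)\theta_k\qquad(l\le n\le n_k).$$

Define $p_l=x_l$ and $p_{j+1}=(1-\alpha_j)p_j+\alpha_jSp_j$. Since $S-I$ is 2-Lipschitz,
$$\|x_n-p_n\|\le M(L+1)\theta_k+2\sum_{j=l}^{n-1}\alpha_j\|x_j-p_j\|\qquad(l\le n\le n_k).$$
The discrete Gronwall inequality gives $\|x_{n_k}-p_{n_k}\|\le M(L+1)\exp(2L+2)\,\theta_k\to0$.

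Let $r=\sup_n\|x_n-x^*\|$. Since $Sx^*=x^*$, the set $\{x\in C:\|x-x^*\|\le r\}$ is invariant under $S$. Lemma 2.5 now shows that
$$\limsup_{k\to\infty}\|x_{n_k}-Sx_{n_k}\|\le2r(\pi\kappa L)^{-1/2}.$$
Letting $L\to\infty$ proves the claim.

**Step 4.** We prove that $x_n\to x^*$. Every subsequence has a further subsequence along which $\mu^{(n)}$ converges. Hence (ii), Step 3 and Lemma 2.4 give $\liminf\langle x^*,J(x_n-x^*)\rangle\ge0$. Since $s_n\to0$, also $\liminf\langle x^*,Ju_n\rangle\ge0$.

Fix $\eta>0$. For large $n$ with $\|u_n\|>\eta$ and $\|u_{n+1}\|>\eta$, we have $\langle x^*,\varphi_{u_{n+1}}\rangle\ge-\eta/2$. By (3.5),
$$\|u_{n+1}\|\le\|u_{n+1}+\gamma_nx^*\|-\gamma_n\langle x^*,\varphi_{u_{n+1}}\rangle\le\|u_n\|-\frac\eta2\gamma_n+c_n .$$
Lemma 2.7 gives $\limsup\|u_n\|\le\eta$. Thus $u_n\to0$ and $x_n\to x^*$. □

*Remark 3.2.* Suppose that $X$ is also strictly convex and $F\neq\emptyset$. Then $\mathrm{Fix}(S(\nu))=F$ for every $\nu$ with positive entries [6], and (iii) holds with $s_n=\varepsilon_n=0$. Under the parameter assumptions of [22, Theorems 3.4 and 3.5], we have
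$$\|\mu^{(n+1)}-\lambda^{(n+1)}\|\le(1-\alpha_n)\|\mu^{(n)}-\lambda^{(n)}\|+o(1).$$
So $\mu^{(n)}-\lambda^{(n)}\to0$, and (i) and (ii) hold. Those two theorems are therefore special cases of Theorem 3.1. So is [22, Theorem 3.1], on taking the single mapping $T_N\cdots T_1$.

**Proposition 3.3.** *Let $\sum\alpha_n=\infty$ and $\mu^{(n)}\to w$. If the sequence (3.1) is bounded, then $Z\ne\emptyset$.*

*Proof.* For $y\in C$ put $r(y)=\limsup\|x_n-y\|$ and $p_n=x_n-S(\mu^{(n)})y$. Then
$$\|p_{n+1}\|\le(1-\alpha_n)\|p_n\|+\alpha_n\big(\|x_n-y\|+Mt_n\big).$$
Hence $r(Ty)=\limsup\|p_n\|\le r(y)$. The nonempty bounded closed convex set $\{y\in C:r(y)\le r(x_0)\}$ is therefore invariant under $T$. In a uniformly smooth space, every nonexpansive self-mapping of such a set has a fixed point [12]. □

The necessary conditions need no regularity of the schedule.

**Theorem 3.4.** *Let $N\ge2$, and let the schedule be admissible in $X$. Then the following hold.*

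(i) $\sum\gamma_n=\infty$.

(ii) $\displaystyle\lim_{m\to\infty}\sup_{n\ge m}\frac{\|\sum_{k=m}^n\beta_k(\lambda^{(k)}-w)\|}{1+\sum_{k=m}^n\gamma_k}=0$.

(iii) *If $X$ attains its modulus, then $d_n\to0$ and $\{\alpha_n\rho(\|d_n\|)\}$ is negligible.*

(iv) *If $X$ attains its modulus and $\liminf\|\lambda^{(n)}-w\|>0$, then $\{\alpha_n\rho(\alpha_n)\}$ is negligible. The condition on $\lambda^{(n)}$ holds whenever every step omits at least one mapping.*

*Proof.* All test problems have $C=X$ and $R=I$. They all have $0\in Z$, so $x^*=0$.

(i) Take $T_j=I$ for all $j$, and $x_0\ne0$. Then $x_n=\prod_{k<n}(1-\gamma_k)x_0$, which tends to zero only if $\sum\gamma_n=\infty$.

(ii) Fix $i$ and a unit vector $e$. Take $x_0=0$ and $T_jx=x+(\delta_{ij}-w_i)e$, where $\delta_{ij}$ is the Kronecker symbol. Then $x_n=\xi_ne$ with $\xi_n\to0$, and
$$\beta_n(\lambda_i^{(n)}-w_i)=\xi_{n+1}-\xi_n+\gamma_n\xi_n .$$
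Summing over $n$ proves (ii).

(iii) Fix $i$ and any tangent pair $(e,h)$. Consider the two families
$$T_j^\pm x=\pm(\delta_{ij}-w_i)h+\big(\|x+e\|-1\big)e,\qquad j=1,\dots,N.\tag{3.9}$$
These mappings are nonexpansive, and $\sum_jw_jT_j^\pm0=0$. Put $\psi(y)=\|e+yh\|-1\ge0$. By (3.2) and induction, the iterates starting from $0$ are
$$x_n^\pm=\pm d_{n,i}\,h+\xi_n^\pm e,$$
where $\xi_0^\pm=0$ and
$$\xi_{n+1}^\pm=(1-\gamma_n)\xi_n^\pm+\beta_n(1+\xi_n^\pm)\,\psi\Big(\frac{\pm d_{n,i}}{1+\xi_n^\pm}\Big).$$
In particular, $0\le\xi_n^\pm=\langle x_n^\pm,\varphi_e\rangle\le\|x_n^\pm\|$.

Put $W_m=\sup_{k\ge m}\max\{\|x_k^+\|,\|x_k^-\|\}$. Whenever $W_m<\infty$ and $k\ge m$,
$$\beta_k\,\psi\Big(\frac{\pm d_{k,i}}{1+W_m}\Big)\le\xi_{k+1}^\pm-\xi_k^\pm+\gamma_kW_m .$$
Summing over $k$ and averaging over the signs gives
$$\sum_{k=m}^n\beta_k\,\rho_{e,h}\Big(\frac{|d_{k,i}|}{1+W_m}\Big)\le W_m\Big(1+\sum_{k=m}^n\gamma_k\Big).\tag{3.10}$$

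Now choose the pair so that $\rho\le M\rho_{e,h}$ on $[0,1]$. Then $h\neq0$. Admissibility gives $W_m\to0$, so $d_{n,i}\to0$. By (3.10) and (2.1), $\{\alpha_n\rho(|d_{n,i}|)\}$ is negligible. Finally, $\rho(\|d_n\|)\le M\sum_i\rho(|d_{n,i}|)$ by (2.1).

(iv) Put $\Phi(\tau)=\tau\rho(\tau)$, $r=\|d_n\|$ and $\Delta=\|d_{n+1}-d_n\|$. By (3.2) and $d_n\to0$, we have $c\alpha_n\le\Delta\le2\alpha_n$ for large $n$. The function $\Phi$ is convex and increasing, and $\Phi(0)=0$.

If $\Delta\ge3r$, then
$$\Phi(\|d_{n+1}\|)-\Phi(r)\ge\Phi(2\Delta/3)-\Phi(\Delta/3)\ge\Phi(\Delta/3)\ge c\,\Phi(\Delta).$$
If $\Delta<3r$, then $\Phi(\Delta)\le M\Delta\rho(r)$. Moreover, $\Phi$ has Lipschitz constant at most $\Phi(8r)/(4r)\le M\rho(r)$ on $[0,4r]$, so $|\Phi(\|d_{n+1}\|)-\Phi(r)|\le M\Delta\rho(r)$.

In both cases, for large $n$,
$$c\,\alpha_n\rho(\alpha_n)\le\Phi(\|d_{n+1}\|)-\Phi(\|d_n\|)+M\alpha_n\rho(\|d_n\|).$$
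Sum over $n$ and use (iii). □

### 3.2. Relaxed simultaneous iterative algorithms

Fix an integer $\ell\ge1$, and call the sets $\{k\ell,\dots,k\ell+\ell-1\}$ *sweeps*. Let $\bar n$ be the first index of the sweep containing $n$. A schedule is *balanced* if it satisfies the following conditions.

**(B1)** The mean of $\lambda^{(n)}$ over each sweep is $w$.

**(B2)** The sequence $\delta_n=|\beta_n-\beta_{\bar n}|$ is negligible.

Condition (B2) holds if $\alpha_n$ and $t_n$ are constant on sweeps. It also holds if both sequences have bounded variation, and in particular if both are monotone.

**Theorem 3.5.** *Let $N\ge2$, let the schedule be balanced, and let $\limsup\alpha_n<1$. Suppose that*
$$\sum\gamma_n=\infty\quad\text{and}\quad\big\{\alpha_n\,\rho\big(\alpha_n\|\lambda^{(n)}-w\|\big)\big\}\text{ is negligible}.\tag{3.11}$$
*Then the schedule is admissible in $X$, and the iterates are unbounded for every problem with $Z=\emptyset$. Conversely, if $X$ attains its modulus, then admissibility of such a schedule implies (3.11).*

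*Proof.* Put $r_n=\|\lambda^{(n)}-w\|$ and $q_n=\beta_{\bar n}\rho(\beta_{\bar n}r_n)$. Since $\rho$ is Lipschitz, $|q_n-\beta_n\rho(\beta_nr_n)|\le M\delta_n$. By (B2) and (2.1), the second condition in (3.11) is equivalent to negligibility of $\{q_n\}$. Below, $\sum_{j\sim n}$ denotes a sum over the sweep containing $n$.

*Sufficiency.* Define
$$\sigma_n=\beta_{\bar n}\sum_{j=\bar n}^{n-1}(\lambda^{(j)}-w).$$
By (B1), for every $n$,
$$\beta_n(\lambda^{(n)}-w)=\sigma_{n+1}-\sigma_n+(\beta_n-\beta_{\bar n})(\lambda^{(n)}-w).\tag{3.12}$$
By (2.1), $\beta_{\bar n}\rho(\|\sigma_n\|)\le M\sum_{j\sim n}q_j$. With (B2), this shows that $\{\alpha_n\rho(\|\sigma_n\|)\}$ is negligible. Since $\|\sigma_n\|\le M\beta_{\bar n}$, it also shows that $\|\sigma_n\|\rho(\|\sigma_n\|)\to0$. Hence $\sigma_n\to0$.

By (3.2) and (3.12), $V_n=\|d_n-\sigma_n\|$ satisfies
$$V_{n+1}\le V_n-\alpha_n\big(V_n-\|\sigma_n\|\big)+2\delta_n .$$
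As $\alpha_n\ge\gamma_n$, Lemma 2.7 applies for every $\eta>0$, with $\delta=\eta/2$. Therefore $\mu^{(n)}\to w$.

If $Z\ne\emptyset$, put
$$s_n=\sum_{i=1}^N\sigma_{n,i}T_ix^*,\qquad\varepsilon_n=(\beta_n-\beta_{\bar n})(S_nx^*-x^*).\tag{3.13}$$
Since $S_nx^*-x^*=\sum_i(\lambda_i^{(n)}-w_i)T_ix^*$, identity (3.12) gives condition (iii) of Theorem 3.1. Hence $x_n\to x^*$. If $Z=\emptyset$, apply Proposition 3.3.

*Necessity.* By Theorem 3.4 and (B2), $\sum\gamma_n=\infty$ and $\{\beta_{\bar n}\rho(\|d_n\|)\}$ is negligible. If $j$ is not the last index of its sweep, then $j+1$ lies in the same sweep, and (3.2) gives
$$\beta_{\bar j}\,r_j\le\|d_{j+1}\|+\|d_j\|+2\delta_j .$$
For the last index $j$, (B1) bounds $r_j$ by the sum of the other values of $r$ in that sweep. By (2.1) and $\rho(\tau)\le\tau$, it follows that
$$q_n\le M\sum_{j\sim n}\big(\beta_{\bar j}\,\rho(\|d_j\|)+\delta_j\big).$$
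Thus $\{q_n\}$ is negligible. □

### 3.3. Relaxed cyclic iterative algorithms

In this subsection $\ell=N\ge2$ and $w=(1/N,\dots,1/N)$. We consider
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nR\big((1-t_n)T_{i(n)}x_n\big),\tag{3.14}$$
where $i(n)$ takes each of the values $1,\dots,N$ once in every sweep. The order may change from one sweep to the next. In a Hilbert space, the choice $i(n)=[n+1]$ gives (1.1).

**Theorem 3.6.** *Let $X$ be uniformly smooth, let $t_n\to0$, and assume (B2). Suppose that*
$$\sum\alpha_nt_n=\infty\quad\text{and}\quad\{\alpha_n\rho(\alpha_n)\}\text{ is negligible}.\tag{3.15}$$
*If $\frac1N\sum_iT_i$ has a fixed point, then the sequence (3.14) converges strongly to the canonical one. Otherwise the sequence is unbounded.*

*If $X$ attains its modulus, then (3.15) is also necessary for admissibility in $X$. In particular, in $L^p$ with $1<p<\infty$, such a schedule is admissible if and only if $\sum\alpha_nt_n=\infty$ and $\{\alpha_n^{1+\min\{p,2\}}\}$ is negligible. In a Hilbert space the same holds with $\{\alpha_n^3\}$.*

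*Proof.* Condition (B1) holds, and $\|\lambda^{(n)}-w\|=(1-1/N)^{1/2}$. Condition (3.15) forces $\alpha_n\to0$. So sufficiency follows from Theorem 3.5. Necessity follows from Theorem 3.4 (i) and (iv). For the last assertions use Lemma 2.3, whose proof also shows that in $L^p$ the modulus is comparable to $\tau^{\min\{p,2\}}$ on $[0,1]$. □

The modulus gives the exact threshold in every uniformly smooth space once some uniformity is required. Call a problem *normalized* if $0\in Z$, $\|x_0\|\le1$ and $\|T_i0\|\le1$ for all $i$. Call the parameters *regular* if $\alpha_n\to0$, $t_n\to0$ and
$$\Big|\frac{\alpha_{n+1}}{\alpha_n}-1\Big|+\Big|\frac{t_{n+1}}{t_n}-1\Big|\le M\gamma_n .$$
For example, $\alpha_n=(n+2)^{-a}$ and $t_n=(n+2)^{-b}$ are regular when $a,b>0$ and $a+b\le1$.

**Theorem 3.7.** *Let $X$ be uniformly smooth, and let the parameters in (3.14) be regular. The following are equivalent.*

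(a) $\rho(\alpha_n)/t_n\to0$.

(b) *The schedule is admissible in $X$, and $x_n\to0$ uniformly over all normalized problems in $X$.*

*Proof.* Regularity implies $\sum\gamma_n=\infty$, since otherwise $t_n$ would have a positive limit. It also gives $\delta_n=O(\alpha_n\gamma_n)$, so (B2) holds.

(a) ⇒ (b). Admissibility follows from Theorem 3.6. For normalized problems, $x^*=0$ and $B\le1$, and (3.13) gives $\|s_n\|\le\sqrt N\|\sigma_n\|$ and $\|\varepsilon_n\|\le\delta_n$. Hence the estimates in Step 1 of the proof of Theorem 3.1 hold uniformly over these problems.

Let $V_n$ be the supremum of $\|u_n\|$ over all normalized problems. By (3.4), $V_n$ is finite and $V_{n+1}\le V_n+o(1)$. By (3.4) and (3.5), for each $\eta>0$ there is a negligible sequence $\{c_n\}$ with
$$V_{n+1}\le\max\{2\eta,\ (1-\gamma_n)V_n+c_n\}$$
for large $n$. Lemma 2.7 gives $\limsup V_n\le2\eta$. Since $s_n\to0$ uniformly, (b) follows.

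(b) ⇒ (a). Let $E_m$ be the supremum of $\|x_k\|$ over all $k\ge m$ and all normalized problems, so that $E_m\to0$. The problems (3.9) are normalized. Hence $W_m\le E_m$ in (3.10), for every tangent pair.

For large $m$, choose $n$ with $1\le\sum_{k=m}^n\gamma_k\le2$. By regularity, $\alpha_k/\alpha_m$ and $t_k/t_m$ lie between fixed positive constants for $m\le k\le n$. In particular, $n-m\ge c/(\alpha_mt_m)$.

Every sweep contains an index $k$ with $i(k)=1$. For this index, (3.2) gives
$$|d_{k,1}|+|d_{k+1,1}|\ge\beta_k(1-1/N).\tag{3.16}$$
So $|d_{k,1}|\ge c\alpha_m$ for at least $c/(\alpha_mt_m)$ indices $k\in[m,n]$. Now (3.10) yields
$$\rho_{e,h}(c\alpha_m)\le ME_mt_m,$$
with constants independent of the pair. Take the supremum over all tangent pairs. Lemma 2.3 (ii) and (2.1) give $\rho(\alpha_m)\le ME_mt_m$. □

**Corollary 3.8.** *Let $\alpha_n=(n+2)^{-a}$ and $t_n=(n+2)^{-b}$ with $a,b>0$. The schedule in (3.14) is admissible*

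(i) *in a Hilbert space if and only if $a+b\le1$ and $b<2a$;*

(ii) *in $L^p$, $1<p<\infty$, if and only if $a+b\le1$ and $b<\min\{p,2\}\,a$;*

(iii) *in all uniformly smooth spaces if and only if $a+b\le1$ and $b\le a$.*

*Proof.* The sequences are monotone, and $\sum\gamma_n=\infty$ means $a+b\le1$. Assume this, and let $q>1$. If $b<qa$, then $\alpha_n^{1+q}=o(\gamma_n)$. If $b\ge qa$, then $\alpha_n^{1+q}\ge\gamma_n$, which is not negligible. So Theorem 3.6 gives (i) and (ii).

If $b\le a$, then $\rho(\alpha_n)/t_n\le\rho(\alpha_n)/\alpha_n\to0$ in every uniformly smooth space. If $b>a$, apply (ii) with $1<p\le\min\{2,b/a\}$. □

*Remark 3.9.*

(1) Some condition such as (B2) is unavoidable. Let $i(n)=[n+1]$, and suppose that each difference $\beta_{kN+j}-\beta_{kN}$, $1\le j<N$, is eventually of one sign. Subtracting two coordinates in Theorem 3.4 (ii) shows that (B2) is then necessary for admissibility.

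(2) Beyond the threshold, even boundedness can fail. In $L^p$, put $q=\min\{p,2\}$ and take the parameters of Corollary 3.8 with $a+b\le1$ and $b>qa$. Use (3.9) with $i=1$ and the pair from Lemma 2.3 (i). If both sequences $\{x_n^\pm\}$ were bounded, then (3.10) and (3.16) would give $\sum_{k\le n}\alpha_k^{1+q}\le M(1+\sum_{k\le n}\gamma_k)$, which is false. So one of them is unbounded, although $Z\ne\emptyset$.

## 4. Applications

Let $H_1,H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $C_1,\dots,C_r\subset H_1$ and $Q_1,\dots,Q_s\subset H_2$ be nonempty closed convex sets, with $r,s\geq1$. The multiple-set split feasibility problem of Censor et al. [8] asks for $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. Its proximity function is
$$f(x)=\frac12\sum_{i=1}^ra_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^sb_j\|Ax-P_{Q_j}Ax\|^2,$$
where $a_i,b_j>0$. When the problem is consistent, the minimizers of $f$ are exactly its solutions.

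The results in [22, Section 4] assume consistency and use all the sets $Q_j$ at every step. The next theorem needs no consistency and uses one set per step. Put $N=r+s$ and
$$G_i=a_i(I-P_{C_i})\quad(1\le i\le r),\qquad G_{r+j}=b_jA^*(I-P_{Q_j})A\quad(1\le j\le s).$$

**Theorem 4.1.** *Let $0<\theta\le2/\max_{i,j}\{a_i,\,b_j\|A\|^2\}$, and let $i(n)$ be as in (3.14). Assume that $t_n\to0$, that (B2) holds with $\ell=N$, that $\sum\alpha_nt_n=\infty$, and that $\{\alpha_n^3\}$ is negligible. For $x_0\in H_1$ define*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(1-t_n)\big(x_n-\theta G_{i(n)}x_n\big).$$
*If $f$ has a minimizer, then $\{x_n\}$ converges strongly to the minimizer of minimum norm. Otherwise $\{x_n\}$ is unbounded.*

*Proof.* The mappings $I-P_{C_i}$ and $I-P_{Q_j}$ are firmly nonexpansive. By the choice of $\theta$,
$$2\langle G_ix-G_iy,\,x-y\rangle\ge\theta\|G_ix-G_iy\|^2\qquad(1\le i\le N).$$
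Hence each $T_i=I-\theta G_i$ is nonexpansive. Their mean is $I-\frac\theta N\nabla f$, whose fixed points are the minimizers of the convex function $f$. Apply Theorem 3.6 with $C=H_1$ and $R=I$, regarding $H_1$ as a subspace of a larger Hilbert space if its dimension is less than two. □

For example, the parameter assumptions hold for all monotone sequences with $t_n\to0$, $\alpha_n^2/t_n\to0$ and $\sum\alpha_nt_n=\infty$.

## 5. Conclusions

With suitable parameters, the relaxed algorithms of [22] need neither a common fixed point nor an inner product. For balanced schedules with $t_n\to0$ and $\limsup\alpha_n<1$, we have found the exact convergence conditions in every uniformly smooth space that attains its modulus, including Hilbert spaces and $L^p$ for $1<p<\infty$. In the remaining uniformly smooth spaces the conditions are sufficient, but we have proved necessity only in the uniform sense of Theorem 3.7. For unbalanced schedules, Theorems 3.1 and 3.4 give sufficient conditions and necessary conditions, and we do not have a full characterization.
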